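# Exact minimax rates for errors-in-variables regression under strong mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the pointwise minimax risk of multivariate errors-in-variables regression from strong mixing data. First, for every noise law, mixing rate and sample size, the risk is shown to equal a modulus of continuity, up to explicit constants. The modulus refers to a divergence built from the mixing rate. Next, explicit rates are found for ordinary smooth noises. The rate obtained by Guo and Liu (2019) under geometric mixing holds if and only if the mixing rate is $O(k^{-2})$, and it fails even under geometric mixing if their bound on joint densities is dropped. Finally, that rate is extended to noises whose Fourier transform has zeros.

**Keywords** Regression estimation · Errors-in-variables · Strong mixing · Minimax risk · Modulus of continuity

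## 1 Introduction

Suppose that $Z_j=(W_j,Y_j)\in\mathbb R^d\times[-1,1]$, $j=1,\dots,n$, are taken from a strictly stationary sequence with

$$Y_j=m(X_j)+\varepsilon_j,\qquad W_j=X_j+\delta_j. \tag{1}$$

For each $j$, $E(\varepsilon_j|X_j)=0$ and $\delta_j$ is independent of $(X_j,Y_j)$. The law $\mu_\delta$ of $\delta_j$ is known, and we write $f_\delta^{ft}(t)=Ee^{it\cdot\delta_j}$ whether or not it has a density. The density $f$ of $X_j$ is unknown. We put $p=mf$ and wish to estimate $m(x)$ at a given point $x$. Any other bound on $|Y_j|$ reduces to 1 by scaling.

For independent data, optimal rates go back to Fan and Truong (1993); see also Meister (2009) and Chichignoud et al. (2017). Noises with periodic zeros of $f^{ft}_\delta$ are treated by Delaigle and Meister (2011) and, for density estimation, by Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021).

Dependence is measured by the strong mixing coefficients

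$$\alpha_Z(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_j,j\le0),\ B\in\sigma(Z_j,j\ge k)\}.$$

Fan and Masry (1992) prove asymptotic normality for mixing data. Without measurement errors, upper bounds are given by Bosq (1995), Johannes and Subba Rao (2011) and Lovas and Tukora (2026), among others.

The result closest to ours is Theorem 2 of Guo and Liu (2019). Below, $\lesssim$ denotes inequality up to a constant factor, and $\sim$ denotes such an inequality in both directions. Their theorem assumes geometric mixing and

$$|f_\delta^{ft}(t)|\gtrsim\prod_{l=1}^d(1+|t_l|)^{-\alpha_l},\qquad |\partial^\beta f_\delta^{ft}(t)|\lesssim\prod_{l=1}^d(1+|t_l|)^{-\alpha_l-\beta_l}\quad(\beta\in\{0,1,2\}^d) \tag{2}$$

with all $\alpha_l>2$. It also assumes that

$$\mathrm{Law}(Z_0,Z_k)-\mathrm{Law}(Z_0)\otimes \mathrm{Law}(Z_k)\ \text{ has a density of modulus at most }C_3\quad(k\ge1). \tag{3}$$

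When $f$ and $p$ are locally Hölder of order $s$, it gives the rate

$$r_n=n^{-s/(2s+2|\alpha|+d)},\qquad |\alpha|=\textstyle\sum_l\alpha_l, \tag{4}$$

in probability. The authors ask what happens for Fourier-oscillating noises. We find the exact order of the minimax risk with none of these three assumptions, show how far the two dependence assumptions are needed for (4), and answer their question.

A *mixing rate* is a nonincreasing sequence $a(k)$, $k\ge0$, with $a(0)=1$ and $a(k)\to0$. Put

$$\lambda_k=a(k-1)-a(k)\quad(k\ge1),\qquad \ell(u)=\min\{k:a(k)\le u\}=\#\{k\ge0:a(k)>u\}\quad(0<u<1).$$

Then $\sum_k\lambda_k=1$, and the set $\{\ell=k\}$ has length $\lambda_k$.

**Example 1** For the geometric rate $a(k)=1\wedge\mu_0e^{-\mu_1k}$ $(k\ge1)$, $\ell(u)\sim\ln(e/u)$.

**Example 2** For a polynomial rate $a(k)\sim k^{-\theta}$ with $\theta>0$, $\ell(u)\sim u^{-1/\theta}$.

Fix $s,r,C_0,C_1,C_2,C_3>0$, the cube $Q(x,r)=x+(-r,r)^d$ and a Borel set $\Omega\supset Q(x,r)$. Let $\mathcal P$ be the set, assumed nonempty, of laws $\pi$ of $(X,Y)$ on $\Omega\times[-1,1]$ such that

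- $f\le C_1$ and $f(x)\ge C_2$;
- on $Q(x,r)$, the derivatives of $f$ and $p$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

This set is convex. For $\Omega=\mathbb R^d$, these are the conditions of Guo and Liu on $(m,f)$, up to the value of $C_1$. Let $P_\pi$ be the resulting law of $(W,Y)$.

We denote by $\mathcal M_1(a)$ the set of models (1) with $\pi\in\mathcal P$ and $\alpha_Z\le a$, and by $\mathcal M_2(a)$ the subset satisfying (3). The minimax risks are

$$\mathcal R_{n,\gamma}(a)=\inf_{\hat m}\sup_{\mathcal M_\gamma(a)}E|\hat m-m(x)|,\qquad\gamma=1,2.$$

As in the proofs of Guo and Liu, no independence of the errors across time is required. The following standard fact will be used repeatedly.

**Lemma 1** *Applying a fixed Markov kernel independently to each term of a stationary sequence preserves stationarity and does not increase the mixing coefficients.*

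*Proof* Write the new terms as $F(Z_j,U_j)$, with $U=\{U_j\}$ i.i.d. and independent of $\{Z_j\}$. Let $A$ and $B$ be past and future events of the new sequence at lag $k$. Given $U$, their covariance is at most $\alpha_Z(k)$ in modulus. Moreover, $P(A|U)$ and $P(B|U)$ depend on disjoint sets of the $U_j$, so they are uncorrelated. □

Section 2 characterizes $\mathcal R_{n,1}(a)$ for all noises and all mixing rates. Section 3 evaluates both risks under (2). Noises with zeros and strong consistency are the subject of Sect. 4.

## 2 Minimax risk

This section begins with a divergence adapted to $a$. Write $P\varphi=\int\varphi\,dP$. Le Cam's divergence

$$\Delta(P,Q)=\frac12\int\frac{(dP-dQ)^2}{dP+dQ}$$

is symmetric and jointly convex, does not increase under Markov kernels, and is at most $\frac12\|P-Q\|_1$. Define

$$D_a(P,Q)=\inf\Big\{\sum_{k\ge1}\frac{\lambda_k}{k}\Delta(P_k,Q_k):\ P=\sum_k\lambda_kP_k,\ \ Q=\sum_k\lambda_kQ_k\Big\}, \tag{5}$$

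where $P_k,Q_k$ are probability measures. Then $D_a\le\Delta$, and $D_a$ inherits the properties just listed. If $P=\int_0^1P_v\,dv$ and $Q=\int_0^1Q_v\,dv$ are mixtures of probability measures, averaging over the sets $\{\ell=k\}$ gives

$$D_a(P,Q)\le\int_0^1\frac{\Delta(P_v,Q_v)}{\ell(v)}\,dv. \tag{6}$$

In Lemmas 2 and 4, $\{Z_j\}$ is any stationary sequence with $\alpha_Z\le a$. For a bounded measurable $\varphi$, put

$$e_n(\varphi)=E\Big|\frac1n\sum_{j=1}^n\varphi(Z_j)-E\varphi(Z_0)\Big|,\qquad c_k(\varphi)=\mathrm{Cov}(\varphi(Z_0),\varphi(Z_k)).$$

We use the inequality of Rio (1993). If $\sigma(\xi)$ and $\sigma(\eta)$ have mixing coefficient at most $a(k)$, then

$$|\mathrm{Cov}(\xi,\eta)|\le4\int_0^{a(k)}Q_\xi Q_\eta\le4a(k)\|\xi\|_\infty\|\eta\|_\infty, \tag{7}$$

where $Q_\xi(u)=\inf\{t\ge0:P(|\xi|>t)\le u\}$.

**Lemma 2** *If $|\varphi|\le M$, then for each integer $L\ge1$,*

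$$e_n(\varphi)\le4Ma(L)+\Big[\frac2n\Big(\sum_{k=0}^{L-1}|c_k(\varphi)|+4LM^2a(L)\Big)\Big]^{1/2}.$$

*Proof* Let $\xi_j=\varphi(Z_j)$ and $\mathcal F_j=\sigma(Z_i,i\le j)$. Split $\xi_j-E\xi_j=\eta_j+\zeta_j$, where $\eta_j=E(\xi_j|\mathcal F_{j-L})-E\xi_j$. By (7),

$$E|\eta_j|=\mathrm{Cov}(\mathrm{sign}\,\eta_j,\xi_j)\le4Ma(L).$$

For $k\ge0$, we have $E(\zeta_k|\mathcal F_{k-L})=0$, and hence $E\zeta_0\zeta_k=E\xi_0\zeta_k$. This vanishes for $k\ge L$. For $k<L$, it equals $c_k(\varphi)-E\xi_0\eta_k$, and $|E\xi_0\eta_k|\le4M^2a(L)$. Now bound the average of the $\eta_j$ in $L^1$ and the average of the $\zeta_j$ in $L^2$. □

Let $\mathcal G_n$ be the set of measurable $g:(0,1)\to[0,1]$ with $\int_0^1 g^2/\ell\le1/n$. For $\rho\ge0$, put $\|\rho\|_{(n)}=\sup_{g\in\mathcal G_n}\int_0^1g\rho$.

**Lemma 3** *Let $\rho\ge0$ be bounded and nonincreasing on $(0,1)$, with $N:=\|\rho\|_{(n)}<\int_0^1\rho$. Then there is $u\in(0,1)$ such that $L=\ell(u)$ and $M=\rho(u)$ satisfy*

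$$Ma(L)\le\int_0^u\rho\le2N,\qquad LM^2a(L)\le\int_0^1(\ell\wedge L)(\rho\wedge M)^2\le3nN^2. \tag{8}$$

*Proof* Small constants belong to $\mathcal G_n$, so $N>0$. Put $g=1\wedge(\ell\rho/(nN))$ and $I=\int g\rho$. Then $\int g^2/\ell\le I/(nN)$. If $I>N$, the function $(N/I)^{1/2}g$ lies in $\mathcal G_n$ and gives $N\ge(NI)^{1/2}>N$. Hence $I\le N$.

Since $\ell\rho$ is nonincreasing, there is $u_0$ such that $g=1$ on $(0,u_0)$ and $g=\ell\rho/(nN)$ on $(u_0,1)$. We have $\int_0^{u_0}\rho\le N$, and so $u_0<1$. Choose $u>u_0$ with $\int_0^u\rho\le2N$. Then $LM\le nN$ and $uM\le2N$, so that

$$\int_0^1(\ell\wedge L)(\rho\wedge M)^2=uLM^2+\int_u^1\ell\rho^2\le2nN^2+nNI\le3nN^2.$$

The two remaining inequalities follow from $a(L)\le u$. □

The next lemma is the key step. It shows that the fluctuation of a mixing average is matched by a perturbation of the marginal law that is small for $D_a$.

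**Lemma 4** *Let $R$ be the law of $Z_0$ and let $\varphi$ be bounded. There are probability measures $P,Q$ with*

$$P+Q=2R,\qquad D_a(P,Q)\le1/n,\qquad e_n(\varphi)\le20(P\varphi-Q\varphi).$$

*Proof* Let $q$ be the nondecreasing quantile function of $\varphi(Z_0)$. After subtracting a constant, $q(1/2)=0$. On an enlarged probability space, $\varphi(Z_0)=q(U)$ with $U$ uniform on $(0,1)$. Then $V=2\min(U,1-U)$ is uniform and independent of the fair sign $\xi=\mathrm{sign}(U-1/2)$. The function $\rho(v)=q(1-v/2)-q(v/2)$ is nonincreasing, and $|\varphi(Z_0)|\le\rho(V)$. Put $N=\|\rho\|_{(n)}$.

We first show that $e_n(\varphi)\le19N$. If $\int\rho\le N$, then $e_n(\varphi)\le2E|\varphi(Z_0)|\le2N$. Otherwise, take $u,L,M$ from Lemma 3, and let $\varphi'$ be $\varphi$ clipped to $[-M,M]$. Then $e_n(\varphi-\varphi')\le2\int_0^u\rho\le4N$. By (7) and (8),

$$\sum_{k=0}^{L-1}|c_k(\varphi')|\le4\sum_{k=0}^{L-1}\int_0^{a(k)}(\rho\wedge M)^2=4\int_0^1(\ell\wedge L)(\rho\wedge M)^2\le12nN^2.$$

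Lemma 2 and (8) now give $e_n(\varphi')\le(8+\sqrt{48})N$, and the claim follows.

Choose $g\in\mathcal G_n$ with $\int g\rho\ge19N/20$. Define

$$P(A)=E\big[I_A(Z_0)(1+\xi g(V))\big],\qquad Q(A)=E\big[I_A(Z_0)(1-\xi g(V))\big].$$

Then $P+Q=2R$ and $P\varphi-Q\varphi=2E[\xi g(V)q(U)]=\int g\rho$. Given $V=v$, the two measures are images under one kernel of the laws on $\{-1,1\}$ with means $g(v)$ and $-g(v)$. These two laws have divergence $g(v)^2$. Hence (6) gives $D_a(P,Q)\le\int g^2/\ell\le1/n$. □

For independent data, convex duality is used to construct linear estimators by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021). Lemma 4 allows this idea to be used for mixing data.

**Lemma 5** *Let $\Pi$ be convex, and let $\pi\mapsto P_\pi$ be an affine map into the probability measures dominated by a $\sigma$-finite measure $\Lambda$. Let $F:\Pi\to\mathbb R$ be affine and bounded, and put*

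$$\omega_F=\sup\{|F(\pi_0)-F(\pi_1)|:D_a(P_{\pi_0},P_{\pi_1})\le1/n\}.$$

*There is a bounded $\varphi$ such that*

$$E\Big|\frac1n\sum_{j=1}^n\varphi(Z_j)-F(\pi)\Big|\le63\,\omega_F$$

*for every $\pi\in\Pi$ and every stationary sequence with marginal $P_\pi$ and $\alpha_Z\le a$.*

*Proof* Let $\mathcal S\subset L^1(\Lambda)\times\mathbb R$ consist of the points

$$(\zeta,y)=\big((P_{\pi_0}-P_{\pi_1})-(P-Q),\ F(\pi_0)-F(\pi_1)\big),$$

where $\pi_0,\pi_1\in\Pi$, and $P,Q$ are probability measures with $P+Q=P_{\pi_0}+P_{\pi_1}$ and $D_a(P,Q)\le1/n$. This set is convex and contains the origin.

Suppose such a point has $\|\zeta\|_1\le4/n$, and put $R=(P+Q)/2$. Since $|\zeta|\le4R$ and $\zeta$ has total mass zero, $R\pm\zeta/4$ are probability measures. They satisfy $D_a(R+\zeta/4,R-\zeta/4)\le\|\zeta\|_1/4\le1/n$. Furthermore,

$$\tfrac13P+\tfrac23(R+\zeta/4)=P_{(2\pi_0+\pi_1)/3},\qquad \tfrac13Q+\tfrac23(R-\zeta/4)=P_{(\pi_0+2\pi_1)/3}.$$

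Convexity of $D_a$ therefore gives $|y|/3\le\omega_F$.

Define $H(\zeta)=\sup\{y:(\zeta',y)\in\mathcal S,\ \|\zeta'-\zeta\|_1\le4/n\}$. This function is concave, bounded above and nonnegative on the ball of radius $4/n$, and $H(0)\le3\omega_F$. By the Hahn–Banach theorem, it has a continuous supergradient $\varphi\in L^\infty(\Lambda)$ at 0. Thus $y\le H(\zeta)\le3\omega_F+\zeta\varphi$ on $\mathcal S$, that is,

$$[F(\pi_0)-P_{\pi_0}\varphi]-[F(\pi_1)-P_{\pi_1}\varphi]+(P\varphi-Q\varphi)\le3\omega_F. \tag{9}$$

Take $P=Q$ in (9). After adding a constant to $\varphi$, we obtain $|F(\pi)-P_\pi\varphi|\le3\omega_F$ on $\Pi$. Next take $\pi_0=\pi_1=\pi$, with $P,Q$ from Lemma 4. This gives $e_n(\varphi)\le60\omega_F$. □

For the lower bounds we need sequences that repeat a value over long stretches. Markov chains of this type are used by Doukhan et al. (1994) to show that their conditions for the central limit theorem are sharp. The following Poisson construction needs no regularity of $a$.

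Put $b=1-e^{-1/3}$, and call $\int\sqrt{dP\,dQ}$ the affinity of $P$ and $Q$. It is multiplicative over products and does not decrease under Markov kernels. It is at least $1-\Delta(P,Q)$, because $\sqrt{1-z^2}\ge1-z^2$ on $[-1,1]$.

**Lemma 6** *Let $\mu^0,\mu^1$ be laws on a Borel space $\mathcal T$ with $D_a(\mu^0,\mu^1)\le1/n$. There are stationary sequences $\{\tau_j^i\}$, $i=0,1$, in $\mathcal T\cup\{*\}$ such that*

*(i) $\tau^i_j=*$ with probability $1-b$, and otherwise $\tau_j^i$ has law $\mu^i$;*

*(ii) their mixing coefficients are at most $a(k)$;*

*(iii) the two laws of $(\tau_1^i,\dots,\tau_n^i)$ have affinity at least $e^{-1}$.*

*Proof* Choose decompositions $\mu^i=\sum_k\lambda_k\mu_k^i$ with $\sum_k\lambda_k\Delta_k/k\le2/n$, where $\Delta_k=\Delta(\mu^0_k,\mu_k^1)$. For each interval of $k$ consecutive integers, take a Poisson number of copies with mean $\lambda_k/(3k)$. Give each copy a uniform priority and a label with law $\mu_k^i$. All these variables are independent. Let $\tau^i_j$ be the label of the copy of highest priority that covers $j$, or $*$ if there is none.

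The number of copies covering $j$ is Poisson with mean $1/3$. Given this number, their lengths are i.i.d. with law $(\lambda_k)$. This proves (i).

The expected number of copies covering both $0$ and $k$ is

$$\sum_{l>k}(l-k)\frac{\lambda_l}{3l}\le \frac{a(k)}3.$$

Deleting them changes the sequence with probability at most $a(k)/3$. It also makes $(\tau^i_j)_{j\le0}$ and $(\tau^i_j)_{j\ge k}$ independent. Each of $P(A\cap B)$, $P(A)$ and $P(B)$ changes by at most $a(k)/3$, which proves (ii).

The number $N_k$ of copies of length $k$ that meet $\{1,\dots,n\}$ is Poisson with mean $(n+k-1)\lambda_k/(3k)$. Positions and priorities have the same law for $i=0,1$. Hence the affinity is at least

$$E\prod_k(1-\Delta_k)^{N_k}=\exp\Big(-\sum_k\frac{(n+k-1)\lambda_k\Delta_k}{3k}\Big)\ge e^{-1}.\qquad\square$$

Two laws $\mathbb P_0,\mathbb P_1$ with affinity at least $e^{-1}$ satisfy $\int d\mathbb P_0\wedge d\mathbb P_1\ge e^{-2}/2$ (Tsybakov 2009, Lemma 2.3). For any numbers $m_0,m_1$ and any estimator, it follows that

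$$\max_{i=0,1}\mathbb P_i\big(|\hat m-m_i|\ge|m_0-m_1|/2\big)\ge e^{-2}/4>1/30. \tag{10}$$

We can now state the main theorem. Let

$$\omega_n=\sup\{|m_{\pi_0}(x)-m_{\pi_1}(x)|:\ \pi_0,\pi_1\in\mathcal P,\ D_a(P_{\pi_0},P_{\pi_1})\le1/n\}.$$

**Theorem 1** *For every noise law, every mixing rate $a$ and every $n\ge1$,*

$$\frac{C_2}{240\,C_1}\,\omega_n\le\mathcal R_{n,1}(a)\le\frac{189\,C_1}{C_2}\,\omega_n.$$

*The lower bound also holds in probability: for each estimator, some model in $\mathcal M_1(a)$ has $P\big(|\hat m-m(x)|\ge C_2\omega_n/(8C_1)\big)>1/30$.*

*Proof* *Upper bound.* Let $\omega_f$ and $\omega_p$ be the moduli of Lemma 5 for the affine functionals $f(x)$ and $p(x)$ on $\mathcal P$. Given $\pi_0,\pi_1\in\mathcal P$, define $\pi_0'$ as follows: $Y$ is a fair sign, and $X$ has density $f_0$ if $Y=1$ and $f_1$ if $Y=-1$. Define $\pi_1'$ by exchanging $f_0$ and $f_1$.

Both laws have design density $(f_0+f_1)/2$, and $p'_0=-p_1'=(f_0-f_1)/2$. So they lie in $\mathcal P$, and their regression functions differ at $x$ by at least $|f_0(x)-f_1(x)|/C_1$. Convexity, symmetry and the maps $(w,y)\mapsto(w,\pm1)$ show that $D_a(P_{\pi_0'},P_{\pi_1'})\le D_a(P_{\pi_0},P_{\pi_1})$. Therefore

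$$\omega_f\le C_1\omega_n,\qquad \omega_p\le C_1\omega_n+\omega_f\le2C_1\omega_n.$$

Apply Lemma 5 to the laws in $\mathcal P$ with $Y\in\{-1,1\}$, which form a convex dominated family. Extend the two resulting functions $\varphi(w,y)$ affinely in $y$, and call their sample means $\hat f$ and $\hat p$.

For a general model, replace each $Y_j$ independently by a random sign with mean $Y_j$. This preserves $f$, $p$ and, by Lemma 1, the mixing bound. The original sample means are conditional expectations of the new ones. Jensen's inequality thus gives $E|\hat f-f(x)|\le63\omega_f$ and $E|\hat p-p(x)|\le63\omega_p$ on all of $\mathcal M_1(a)$. Since $|m(x)|\le1$ and $f(x)\ge C_2$,

$$\hat m:=\frac{\hat p}{\hat f\vee C_2}\quad\text{satisfies}\quad|\hat m-m(x)|\le\frac{|\hat p-p(x)|+|\hat f-f(x)|}{C_2}. \tag{11}$$

The upper bound follows.

*Lower bound.* Let $D_a(P_{\pi_0},P_{\pi_1})\le1/n$. Apply Lemma 6 with $\mu^i=P_{\pi_i}$, and replace each $*$ by an independent draw from $(P_{\pi_0}+P_{\pi_1})/2$. The resulting sequences have $\alpha_Z\le a$ and marginals $P_{\tilde\pi_i}$, where

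$$\tilde\pi_i=\tfrac{1+b}2\pi_i+\tfrac{1-b}2\pi_{1-i}\in\mathcal P.$$

Any stationary sequence with marginal $P_\pi$ arises from a model (1): draw $X_j$ from the conditional law of $X$ given $(W,Y)=Z_j$. So we have two models in $\mathcal M_1(a)$. At the point $x$,

$$|\tilde m_0-\tilde m_1|=\frac{b\,|p_0f_1-p_1f_0|}{\tilde f_0\tilde f_1}=b\,\frac{f_0f_1}{\tilde f_0\tilde f_1}\,|m_0-m_1|\ge\frac{bC_2}{C_1}|m_0-m_1|.$$

Since $b>1/4$, (10) applied to a nearly extremal pair proves both lower bounds. □

**Remark 1** If $a(1)=0$, then $D_a=\Delta$, which is equivalent to the squared Hellinger distance. In that case $\omega_n$ is the modulus of Donoho and Liu (1991). Lemmas 2–6 do not use the regression structure. For any bounded affine functional on a convex dominated model, the same argument places the minimax risk under $\alpha_Z\le a$ between $\omega_F/240$ and $63\omega_F$. This extends the Donoho–Liu theorem to every mixing rate; we know of no earlier result of this kind.

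## 3 Convergence rate

We now evaluate both risks under (2), assuming only that all $\alpha_l>1$. Put $\nu=s+|\alpha|$, so that $\nu>d$, and define

$$N_n(t)=\|I_{(0,t)}\|_{(n)}=\sup_{g\in\mathcal G_n}\int_0^tg.$$

This function is 1-Lipschitz. Replacing $g(u)$ by $g(u/c)I_{(0,c)}(u)$ shows that $N_n(ct)\ge cN_n(t)$ for $0<c<1$. Taking $g$ constant on $(0,t)$ gives the first inequality below, and Cauchy–Schwarz gives the second:

$$t\wedge\Big(\frac{t\ell(t)}n\Big)^{1/2}\le N_n(t)\le u+\Big(\frac1n\int_u^t\ell\Big)^{1/2}\qquad(0\le u\le t<1). \tag{12}$$

In particular, $N_n(t)\to0$ for fixed $t$. For $\gamma\in\{1,2\}$, consider the equation

$$h^{\nu+d}=(h^d/n)^{1/2}+N_n(h^{\gamma d}). \tag{13}$$

The ratio of the right side to the left is continuous, strictly decreasing in $h$, and unbounded near 0. Hence, for large $n$, there is a unique solution $h_n=h_{n,\gamma}\in(0,1)$, and $h_n\to0$.

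Fix $K\in C_c^\infty((-1,1)^d)$ with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $G(z)=\prod_l(1+z_l^2)^{-1}$. Fix an integer $q\ge2+\max_l\alpha_l$, and define the Prouhet–Thue–Morse signs $\iota_k=\pm1$ by

$$T(t):=\prod_{l=1}^d\prod_{j=0}^{q-1}\big(1-e^{i2^jt_l}\big)=\sum_{k\in\{0,\dots,2^q-1\}^d}\iota_ke^{ik\cdot t}.$$

Part (a) of the next lemma is a kernel version of Lemma 4 of Guo and Liu (2019).

**Lemma 7** *Assume (2) with all $\alpha_l>1$, and let $0<h\le1$.*

*(a) The function $\psi_h(w)=(2\pi)^{-d}\int e^{it\cdot w}\overline{K^{ft}(ht)}/f_\delta^{ft}(t)\,dt$ satisfies*

$$E\psi_h(u+\delta_1)=h^{-d}K(u/h),\qquad|\psi_h(w)|\lesssim h^{-|\alpha|-d}G(w/h).$$

*(b) Let $B\in C_c^\infty((-\frac12,\frac12)^d)$ and $\chi=\sum_k\iota_kB(\cdot-k)$. Then*

$$|E\chi((w-\delta_1)/h)|\lesssim h^{|\alpha|}G(w/h),$$

*where the constant depends on $B$ only through bounds on finitely many derivatives.*

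*Proof* The identity in (a) is Fourier inversion. If $\|\partial^\beta\Phi\|_1\le A$ for all $\beta\in\{0,1,2\}^d$, integration by parts gives $|\Phi^{ft}|\lesssim AG$. We apply this after substituting $t/h$ for $t$.

For (a), take $\Phi(t)=\overline{K^{ft}(t)}/f_\delta^{ft}(t/h)$. By (2) and the quotient rule,

$$\big|\partial^\beta[1/f_\delta^{ft}(t/h)]\big|\lesssim h^{-|\alpha|}\prod_l(h+|t_l|)^{\alpha_l-\beta_l}.$$

All exponents exceed $-1$ and $K^{ft}$ is a Schwartz function, so $A\lesssim h^{-|\alpha|}$.

For (b), take $\Phi(t)=B^{ft}(t)T(t)f_\delta^{ft}(t/h)$. Here

$$\big|\partial^\beta[f_\delta^{ft}(t/h)]\big|\lesssim h^{|\alpha|}\prod_l|t_l|^{-\alpha_l-\beta_l},\qquad|\partial^\beta T(t)|\lesssim\prod_l|t_l|^{q-\beta_l}.$$

Leibniz's rule and the choice of $q$ give $A\lesssim h^{|\alpha|}$. □

**Theorem 2** *Assume (2) with all $\alpha_l>1$. Let $\Omega=\mathbb R^d$, $C_2\le C_1$ and $(2r)^dC_2<1$. Then for every mixing rate $a$ and $\gamma=1,2$,*

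$$\mathcal R_{n,\gamma}(a)\sim h_{n,\gamma}^s\qquad(n\to\infty).$$

*The lower bound holds in probability, and it holds for models in which $X_j,\delta_j,\varepsilon_j$ are mutually independent for each $j$.*

*Proof* We may take $x=0$. Write $h=h_{n,\gamma}$ and let $n$ be large.

*Upper bound.* Use (11) with $\hat f=n^{-1}\sum_j\psi_h(W_j)$ and $\hat p=n^{-1}\sum_jY_j\psi_h(W_j)$. By Lemma 7(a) and Taylor's formula, both biases are $O(h^s)$.

Let $|\varphi(w,y)|\le I_A(w)$ for a cube $A$ of side $h$. Put $t=h^{\gamma d}$ and $N=N_n(t)$. The density of $W_j$ is at most $C_1$, so $|c_k(\varphi)|\le C_1h^d$ for all $k$. Under (3), also $|c_k(\varphi)|\le4C_3h^{2d}$ for $k\ge1$. Together with (7), this gives $|c_k(\varphi)|\lesssim t\wedge a(k)$ for $k\ge1$ in both cases.

By (13) and $\nu>d$, we have $2N\le2h^{\nu+d}<t$. Lemma 3 with $\rho=I_{(0,t)}$ thus yields $u<t$ and $M=1$. Then (8) reads

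$$a(L)\le2N,\qquad La(L)\le\int_0^t(\ell\wedge L)=\sum_{k=0}^{L-1}t\wedge a(k)\le3nN^2.$$

By Lemma 2, $e_n(\varphi)\lesssim N+(h^d/n)^{1/2}=h^{\nu+d}$.

Partition $\mathbb R^d$ into a grid of cubes $A$ of side $h$. Lemma 7(a) gives $\sum_A\sup_A|\psi_h|\lesssim h^{-|\alpha|-d}$. Since $e_n$ is a seminorm, both stochastic errors are $O(h^{-|\alpha|-d}h^{\nu+d})=O(h^s)$.

*Lower bound, step 1: two marginal laws.* Let $f_*=C_2$ on $Q(0,r)$ and $f_*=C_1\wedge cG$ elsewhere, with $c$ chosen so that $\int f_*=1$. Then $f_*\gtrsim G$. Let $f_\varepsilon$ be a smooth even density that is positive exactly on $(-\frac12,\frac12)$.

As $f_\delta^{ft}$ is integrable, $\delta_1$ has a continuous density $f_\delta$. It is bounded away from zero on some cube, of side $T_0$ say. Choose a smooth function $m_*$, $T_0$-periodic in each variable, with $|m_*|\le c_0$. We require that it vanish near 0, equal $c_0$ on one nonempty open set and equal $-c_0$ on another. By scaling, take $c_0\le1/4$ so small that $C_2m_*$ satisfies the Hölder condition with constant $C_0/2$.

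Fix $B\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le B\le B(0)=1$. For a small constant $\kappa>0$, put

$$m_\pm(u)=m_*(u)+\kappa h^s\sum_{k:\,\iota_k=\pm1}B(u/h-k).$$

For large $n$, the bumps lie in $Q(0,r)\cap\{m_*=0\}$. Take $X$ with density $f_*$ and an independent $\varepsilon$ with density $f_\varepsilon$. The functions $m_\pm$ then define two laws in $\mathcal P$, and $m_+(0)-m_-(0)=\kappa h^s$. Write the densities of $(W,Y)$ as

$$(R\pm\sigma)(w,y)=\int f_*(u)f_\varepsilon(y-m_\pm(u))f_\delta(w-u)\,du.$$

Let $J=[-(1+c_0)/2,(1+c_0)/2]$. Each cube of side $T_0$ meets the sets $\{m_*=c_0\}$ and $\{m_*=-c_0\}$ in fixed positive measures. Hence

$$1\gtrsim R(w,y)\gtrsim G(w)\,[f_\varepsilon(y-c_0)+f_\varepsilon(y+c_0)]\gtrsim G(w)I_J(y).$$

Moreover, $\sigma(w,y)=\frac12C_2\,E\chi_y((w-\delta_1)/h)$, where

$$\chi_y=\sum_k\iota_kB_y(\cdot-k),\qquad B_y=f_\varepsilon(y-\kappa h^sB)-f_\varepsilon(y).$$

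Each derivative of $B_y$ is $O(\kappa h^s)$ uniformly in $y$, and $B_y=0$ for $y\notin J$. Let $S$ be the probability density proportional to $G(w/h)I_J(y)$. Lemma 7(b) and the lower bound on $R$ give

$$|\sigma|\le AS,\quad A:=C_4\kappa h^{\nu+d},\qquad S\le C_5h^{-d}(R\wedge1), \tag{14}$$

with $C_4,C_5$ independent of $\kappa$ and $n$.

By (10), it remains to find two admissible stationary sequences with marginals $R\pm\sigma$ whose samples have affinity at least $e^{-1}$. They can be realized in model (1) as in Theorem 1.

*Step 2: two sequences.* One of the terms on the right of (13) is at least $h^{\nu+d}/2$. If it is the first, then $h^{2\nu+d}\le4/n$. For small $\kappa$, (14) gives

$$\Delta(R+\sigma,R-\sigma)=\int\sigma^2/R\le C_5A^2h^{-d}\le1/(2n).$$

Independent observations then suffice, since $(1-1/(2n))^n\ge1/2$.

Otherwise, put $t=\kappa'h^{\gamma d}$, where $\kappa'\le1/2$ is a small constant with $C_5\kappa'\le1/2$. Then $tS\le R/2$ and $N_n(t)\ge\kappa'h^{\nu+d}/2$. Take $\kappa$ so small, depending on $\kappa'$, that $A<bN_n(t)$. There is then $g\in\mathcal G_n$ with $b\int_0^tg=A$. Define two laws on $\{-1,0,1\}$ by

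$$\mu^\pm(0)=1-t,\qquad\mu^\pm(1)=\tfrac12\int_0^t(1\pm g),\qquad\mu^\pm(-1)=\tfrac12\int_0^t(1\mp g).$$

By (6), $D_a(\mu^+,\mu^-)\le\int_0^tg^2/\ell\le1/n$. Take the label sequences of Lemma 6. Given the labels, draw the $Z_j$ independently with densities $M_{\tau_j}$, where

$$M_{\pm1}=S\pm\sigma/A,\qquad M_0=M_*=\frac{R-btS}{1-bt}.$$

These are probability densities, by (14) and $\int\sigma=0$. The marginal density of $Z_j$ is

$$btS\pm\frac{b\sigma}{A}\int_0^tg+(1-bt)M_0=R\pm\sigma.$$

The mixing bound and the affinity bound follow from Lemmas 1 and 6.

Finally, let $\gamma=2$. The density in (3) at $(z,z')$ is $\mathrm{Cov}(M_{\tau_0}(z),M_{\tau_k}(z'))$. Its modulus is at most

$$\sup_zE\big(M_{\tau_0}(z)-M_0(z)\big)^2\lesssim th^{-2d}=\kappa'.$$

So (3) holds if $\kappa'$ is small enough. □

**Corollary 1** *Under the conditions of Theorem 2, the following hold.*

*(a) $\mathcal R_{n,2}(a)\lesssim r_n$ if and only if $a(k)=O(k^{-2})$.*

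*(b) $\mathcal R_{n,1}(a)\lesssim r_n$ if and only if $a(k)=0$ for all large $k$.*

*(c) For Examples 1 and 2, the risks have the following exact orders.*

| Mixing rate | $\mathcal R_{n,2}(a)$, with (3) | $\mathcal R_{n,1}(a)$, without (3) |
|---|---|---|
| geometric | $n^{-s/(2\nu+d)}$ | $(\ln n/n)^{s/(2\nu+d)}$ |
| $\theta\ge2$ | $n^{-s/(2\nu+d)}$ | $n^{-s/(2\nu+d+d/\theta)}$ |
| $1<\theta<2$ | $n^{-s/(2\nu+2d/\theta)}$ | $n^{-s/(2\nu+d+d/\theta)}$ |
| $\theta=1$ | $(\ln n/n)^{s/(2\nu+2d)}$ | $(\ln n/n)^{s/(2\nu+2d)}$ |
| $0<\theta<1$ | $n^{-s\theta/((1+\theta)(\nu+d))}$ | $n^{-s\theta/((1+\theta)(\nu+d))}$ |

*Proof* Put $t_n=h_n^{\gamma d}$. By (13), $N_n(t_n)=o(t_n)$. So (12) gives, for large $n$,

$$\ell(t_n)=o(nt_n),\qquad N_n(t_n)\ge(t_n\ell(t_n)/n)^{1/2}. \tag{15}$$

Also, $h_n^s\ge r_n$ always.

The conditions on $a$ in (a) and (b) both say that $\ell(u)\lesssim u^{1/\gamma-1}$. If this holds, (12) with $u=0$ gives $N_n(t_n)\lesssim(h_n^d/n)^{1/2}$, and so $h_n^s\lesssim r_n$. Conversely, suppose $h_n^s\sim r_n$. Then (13) and (15) give $\ell(t_n)\lesssim t_n^{1/\gamma-1}$. This extends to all $u$, because $t_n\sim t_{n+1}$, $t_n\to0$ and $\ell$ is monotone.

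For (c), first let $a$ be geometric or $\theta>1$. Then $\int_0^t\ell\sim t\ell(t)$, so $N_n(t_n)\sim(t_n\ell(t_n)/n)^{1/2}$. Solving (13) gives the first three rows.

For $\theta\le1$, put $u_n=n^{-\theta/(1+\theta)}$, so that $\ell(u_n)\sim nu_n$. By (15), $t_n/u_n\to\infty$. Hence $I:=\int_{u_n}^{t_n}\ell\gtrsim nu_n^2$. For a small constant $c$, the function $c(nI)^{-1/2}\ell\, I_{(u_n,t_n)}$ belongs to $\mathcal G_n$. With (12), this shows that $N_n(t_n)\sim(I/n)^{1/2}$.

If $\theta<1$, this is of order $u_n$. If $\theta=1$, then $I\sim\ln(t_n/u_n)\sim\ln n$, because $h_n^{\nu+d}\gtrsim n^{-1/2}$ gives $t_n\gtrsim n^{-d/(\nu+d)}$, and $\nu>d$. In both cases $N_n(t_n)$ dominates the right side of (13), which gives the last two rows. □

**Remark 2** By Markov's inequality, the upper bound in Corollary 1(a) gives the conclusion of Theorem 2 of Guo and Liu (2019). Geometric mixing is replaced by a necessary and sufficient condition, and $\alpha_l>2$ by $\alpha_l>1$. The restrictions on $\Omega$ and the constants were used only for the lower bound. The exponent 2 is familiar as a sufficient condition for kernel estimators without measurement errors (Bosq 1995). The first row of the table shows that (3) cannot be removed from their theorem, whichever estimator is used.

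**Remark 3** The upper bound uses only the bias estimate and the bound on $\sum_A\sup_A|\psi_h|$. For $\alpha_l>2$ and $s\notin\mathbb N$, the proof of Guo and Liu supplies both for their wavelet estimator. With $2^{-j}\sim h_{n,\gamma}$ and the truncation (11), that estimator is therefore rate optimal for every mixing rate.

**Remark 4** The least favourable models above have serially dependent errors. If the errors are assumed independent across time, our upper bounds remain valid, but the lower bounds need not.

## 4 Oscillating noises

We finally drop the derivative bounds in (2) and allow zeros. For $\alpha_0,\dots,\alpha_d\ge0$, put

$$\Gamma(t)=(1+|t|)^{\alpha_0}\prod_{l=1}^d(1+|t_l|)^{\alpha_l},$$

and let $|\alpha|=\alpha_0+\dots+\alpha_d$ in (4). We assume that, for some $c,T_0>0$,

$$\mathcal E:=\{t:|f_\delta^{ft}(t)|\ge c/\Gamma(t)\}\ \text{ meets every cube of side $T_0$ in measure at least }c. \tag{16}$$

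This covers all Fourier-oscillating noises, that is, those with

$$|f^{ft}_\delta(t)|\gtrsim\prod_l|\sin(\pi t_l/b_l)|^{v_l}(1+|t_l|)^{-\alpha_l}\qquad(b_l>0,\ v_l\ge0).$$

It also covers the uniform law on a ball, with $\alpha_0=(d+1)/2$ and the other $\alpha_l$ equal to zero.

We need the Logvinenko–Sereda theorem (see Kovrijkine 2001). For a set $\mathcal E$ as in (16) and a bounded set $\Omega'$, it gives a constant $C$ such that $\|\chi^{ft}\|_{L^2(\mathbb R^d)}\le C\|\chi^{ft}\|_{L^2(\mathcal E)}$ for all $\chi\in L^2$ supported in $\Omega'$.

**Theorem 3** *Assume (16), and suppose that $\Omega$ is bounded or $\mathcal E=\mathbb R^d$. If $\sum_k a(k)^{1/2}<\infty$, there is an estimator with*

$$\sup_{\mathcal M_2(a)}E|\hat m-m(x)|^2\lesssim r_n^2.$$

*Proof* We first show that, for $\chi\in L^2(\Omega)$,

$$\|\chi^{ft}/\Gamma\|_2\lesssim\|\chi*\mu_\delta\|_2. \tag{17}$$

This is immediate if $\mathcal E=\mathbb R^d$. Otherwise, take a nonzero Schwartz function $\vartheta\ge0$ with compactly supported Fourier transform, and put $\Phi=(1/\Gamma)*\vartheta$. Since $\Gamma$ is even and $\Gamma(t+t')\le\Gamma(t)\Gamma(t')$, we have $\Phi\sim1/\Gamma$. Also, $\Phi\chi^{ft}$ is the Fourier transform of an $L^2$ function supported in a fixed bounded set. Therefore

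$$\|\Phi\chi^{ft}\|_2\lesssim\|\Phi\chi^{ft}\|_{L^2(\mathcal E)}\lesssim\|f_\delta^{ft}\chi^{ft}\|_2,$$

which is (17).

Let $h=r_n^{1/s}$. By Parseval's identity, (17) and $\Gamma(t/h)\le h^{-|\alpha|}\Gamma(t)$,

$$\Big|\int h^{-d}K\Big(\frac{u-x}h\Big)\chi(u)\,du\Big|\lesssim h^{-|\alpha|-d/2}\|\chi*\mu_\delta\|_2.$$

The Riesz representation theorem gives a real $\psi$ with $\|\psi\|_2\lesssim h^{-|\alpha|-d/2}$ such that this integral equals $\int\psi\cdot(\chi*\mu_\delta)$ for all $\chi\in L^2(\Omega)$. Take $\chi=f$ and $\chi=p$. It follows that $\hat f=n^{-1}\sum_j\psi(W_j)$ and $\hat p=n^{-1}\sum_jY_j\psi(W_j)$ have bias $O(h^s)$.

For $v\in\{0,1\}$ and $k\ge1$, consider the complex bilinear form

$$(\psi_1,\psi_2)\mapsto\mathrm{Cov}\big(Y_0^v\psi_1(W_0),Y_k^v\psi_2(W_k)\big).$$

By (3), the associated integral operator has norm at most $4C_3$ from $L^1$ to $L^\infty$. By (7), its norm from $L^\infty$ to $L^1$ is at most $16a(k)$. The Riesz–Thorin theorem bounds its norm on $L^2$ by $8(C_3a(k))^{1/2}$. Hence both variances are at most

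$$\frac{\|\psi\|_2^2}{n}\Big(C_1+16\sum_{k\ge1}(C_3a(k))^{1/2}\Big)\lesssim\frac1{nh^{2|\alpha|+d}}=r_n^2.$$

Now apply (11). □

**Remark 5** Theorem 3 answers the question in Remark 3 of Guo and Liu (2019), under the compact support assumption they use for such noises. With $\mathcal E=\mathbb R^d$, it shows that the second inequality in (2) and the restriction $\alpha_l>2$ are not needed for the rate (4).

Their strong consistency theorem also extends to every mixing rate. The following statement is in the spirit of Devroye (1989) and requires no smoothness.

**Proposition 1** *Suppose that $X_j\in\Omega$, and that $\Omega$ is bounded or the zero set of $f_\delta^{ft}$ has empty interior. For each mixing rate $a$, there is an estimator such that $\hat m_n\to m(x)$ almost surely whenever $\alpha_Z\le a$ and $x$ is a Lebesgue point of $f$ and $p$ with $f(x)>0$.*

*Proof* The functions $u\mapsto E\psi(u+\delta_1)$, $\psi\in C_0(\mathbb R^d)$, are dense in $C_0(\bar\Omega)$. Indeed, a finite signed measure $\zeta$ on $\bar\Omega$ that annihilates them satisfies $\zeta^{ft}f^{ft}_\delta=0$. So $\zeta^{ft}$ either is entire and vanishes near 0, or is continuous and vanishes on a dense set. In both cases $\zeta=0$.

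Choose $\psi_j$ with $|E\psi_j(u+\delta_1)-j^dK(j(u-x))|\le1/j$ on $\Omega$. Then choose $n_1<n_2<\cdots$ with $\|\psi_j\|_\infty^2n_j^{-1}\sum_{k<n_j}a(k)\le2^{-j}$. For $n_j\le n<n_{j+1}$, let $\hat m_n$ be the ratio of the averages of $Y_i\psi_j(W_i)$ and $\psi_j(W_i)$ over $i\le n_j$. The expectations of these averages tend to $p(x)$ and $f(x)$. Their variances are summable in $j$ by (7), so the Borel–Cantelli lemma applies. □

The estimators of Theorems 1 and 3 are defined by duality, and our rate-optimal estimators use knowledge of $s$ and, in general, of $a$. Their computation, adaptation to these parameters, and an analogue of Theorem 1 under (3) remain open.
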